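# The Forgetful k-Meteorologists Problem and the Memory Cost of Structure Learning in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives three results on how much an exploring agent must remember. First, we give an algorithm that learns any class of $k$ candidate MDPs with short state descriptions, on a single trajectory, using $m=k^\sigma$ bits of memory. Up to a factor $k^{o(1)}$, its sample complexity of exploration is
$$k\cdot\lceil k/m\rceil\cdot\lceil k/m^2\rceil\cdots.$$
Second, we prove a *matching* lower bound, which determines the optimal exponent for every $\sigma\in(0,1)$. Third, we treat factored-state MDPs with $n$ factors and an unknown structure of in-degree $D$. With $n^\sigma$ bits, the optimal sample complexity is $n^{2D-\sigma\pm O(1)}$ when $D/2\le\sigma\le D-3$, and it is $n^{\Theta(D^2/\sigma)}$ down to constant $\sigma$. The $n^{D+O(1)}$ sample complexity of Met-$R_{\max}$ therefore requires $n^{D-O(1)}$ bits.

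## 1. Introduction

Suppose your town has $k$ meteorologists, one of whom always states the right odds, and you are finding out which one by crossing off those whose forecasts fail. Checking a forecast is costly, and your notebook has room for only $m\ll k$ marks. One morning a meteorologist disagrees with everybody else. Have you crossed her off already? If you cannot tell, you must check again. How much repeated work does a small notebook cause?

Diuk, Li and Leffler (2009) solved the problem with an unlimited notebook, in the KWIK framework of Li et al. (2008). They applied the solution to factored-state Markov decision processes (MDPs) whose Dynamic Bayes Network (DBN) is unknown. Their Met-$R_{\max}$ algorithm has sample complexity $\tilde O(n^{D+3})$, improving on Strehl et al. (2007). Lattimore et al. (2013) later obtained $\tilde O(k)$ for any $k$ candidate environments, and Rosenberg and Mansour (2021) obtained regret bounds for unknown DBNs.

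All these algorithms keep statistics for every candidate. In structure learning, that means about $n^D$ counters for a network with only $n2^D$ parameters per action. One might expect this cost to be avoidable. Indeed, an agent that can reset its environment may try the $k$ candidates' optimal policies in turn and remember only the best. We show that on a single trajectory the cost is unavoidable.

Our first contribution is an algorithm with a given memory budget, and our second is a lower bound that matches its exponent. Define
$$\psi(K,G)=\sum_{i\ge0}\max\{K-iG,\,0\}.$$
With $k^\sigma$ bits, the optimal sample complexity for $k$ candidate MDPs is $k^{\psi(1,\sigma)\pm o(1)}$. For example:

| Memory | $k^{3/4}$ | $k^{1/2}$ | $k^{1/3}$ | $k^{1/\ell}$ |
|---|---|---|---|---|
| Sample complexity | $k^{5/4}$ | $k^{3/2}$ | $k^{2}$ | $k^{(\ell+1)/2}$ |

Our third contribution is the corresponding trade-off for structure learning. This needs a different hard instance, because every bit that a DBN computes is visible to the agent. One consequence is that memory polynomial in $n$, of a large enough degree independent of $D$, raises the optimal exponent from about $D$ to $\Theta(D^2)$.

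Memory lower bounds are known for detecting a biased coordinate (Shamir, 2014), for parities (Raz, 2016; Kol et al., 2017; Garg et al., 2021), for experts (Srinivas et al., 2022) and for streaming bandits (Agarwal et al., 2022). When $k$ hypotheses are learned from i.i.d. examples, testing them in turn takes only $\tilde O(k)$ examples and little memory. In exploration, as we show, the cost can be an arbitrarily large power of $k$.

## 2. Exploration with Bounded Memory

### 2.1. The Model

A *class* $\mathcal M$ is a finite set of MDPs sharing finite state and action sets $S$ and $A$, a discount factor $\gamma$, and a known reward function with values in $[0,1]$. We write $x$ for a state–action pair and $P_M(\cdot\mid x)$ for its next-state distribution in $M$. The agent acts forever in an unknown $M^*\in\mathcal M$, without resets.

An *$m$-bit agent* chooses its action from the current state and an $m$-bit memory. It updates the memory after seeing the transition. Both rules may be randomized and may depend arbitrarily on $\mathcal M$ and the accuracy parameters. As in the branching programs of Raz (2016), we count only the bits retained between steps. We make no claim about the time or scratch space needed to evaluate the rules.

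A step is *bad* if the agent's expected discounted return, given everything so far, is below $V^*(s_t)-\epsilon$. The *sample complexity* (Kakade, 2003) is at most $F$ if, in every $M^*$ and from every start state, at most $F$ steps are bad with probability at least $1-\delta$.

### 2.2. The Forgetful k-Meteorologists Problem

A *meteorologist* $j$ assigns to every pair $x$ a nonempty set $F_j(x)$ of distributions on $S$. She is *correct* for $M$ if $P_M(\cdot\mid x)\in F_j(x)$ for all $x$. Fix $\alpha\in(0,1]$. She *disputes* a distribution $q$ at $x$ if some event $E\subseteq S$ has
$$p(E)\ge q(E)+\alpha\qquad\text{for all }p\in F_j(x).$$

A panel of $k$ meteorologists is *$(\alpha,\beta)$-complete* for $\mathcal M$ if the following holds. Whenever some $q$ is disputed at $x$ by nobody who is correct for $M$ or for $M'$, the distributions $P_M(\cdot\mid x)$ and $P_{M'}(\cdot\mid x)$ are within total variation distance $\beta$.

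For example, giving each $M\in\mathcal M$ a meteorologist with forecast $\{P_M(\cdot\mid x)\}$ yields an $(\alpha,2\alpha)$-complete panel. For DBNs we will use a panel far smaller than the class.

The *Forgetful k-Meteorologists Problem* is to explore $\mathcal M$ with $m$ bits, given a complete panel. Throughout, $\beta=\epsilon(1-\gamma)^2/4$.

### 2.3. Solution

The main idea is that an MDP has little memory of its own. If it repeatedly makes us check the same large set of meteorologists, then that set has a short description in terms of a few visited states. The algorithm finds such descriptions, and verifies them piece by piece.

The parameters are positive integers $K,G,R$ with $k\le R^K$. Let $L$ be the power of two in $[\ln^2R,\,2\ln^2R)$, and put
$$b=R^G,\qquad w=\lceil 8L/\alpha^2\rceil,\qquad h=\psi(K+2,G)+9.$$

**Epochs and queries.** As in the halving algorithm (Littlestone, 1988), each epoch has a version space $\mathcal V$, initially $\mathcal M$. Its *consensus* $\bar P$ is the average of $P_M$ over $\mathcal V$. The *prediction* at $x$ is $P_M(\cdot\mid x)$ for the first $M\in\mathcal M$ none of whose correct meteorologists disputes $\bar P(\cdot\mid x)$. It is arbitrary if no such $M$ exists.

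Given a set $C$ of dismissed meteorologists, call $x$ *unknown* if some $j\notin C$ disputes the consensus at $x$. Following $R_{\max}$ (Brafman & Tennenholtz, 2002), let $\pi_C$ be an optimal policy when known pairs follow the prediction and unknown pairs have value $1/(1-\gamma)$.

Executing an unknown pair is a *query*. Its *label* is the least disputing $j\notin C$. Its *score* is $\mathbf 1[s'\in E]-\bar P(E\mid x)$, where $s'$ is the next state and $E$ is a fixed event witnessing that dispute.

**Tests.** A test of $j$ records $w$ consecutive queries among those labelled $j$. If their average score is below $\alpha/2$, it *dismisses* $j$. Otherwise it ends the epoch. In that case we permanently store $j$ and the $w$ pairs. We also delete from $\mathcal V$ each $M$ for which the average of $P_M(E\mid x)-\bar P(E\mid x)$ over those pairs is below $\alpha/4$. The stored tests determine $\mathcal V$.

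Each epoch calls Run$(h,\emptyset)$. If this call returns, or if $\mathcal V$ becomes empty, the agent gives up and acts arbitrarily.

**Algorithm 1** Run$(i,C)$.

1. If $i=0$, follow $\pi_C$ until one query has been made, and return $\emptyset$.
2. Start one observer for each plan of height $i$.
3. Set $C_1\leftarrow C$.
4. For $r=1,\dots,R$:
   - $Y_r\leftarrow$ Run$(i-1,C_r)$;
   - $C_{r+1}\leftarrow C_r\cup{}$Compress$(Y_1,\dots,Y_r)$.
5. Return the union of the observers' outputs. This is the call's *report*.

The calls form an $R$-ary tree. A completed node of height $i$ contains $R^i$ queries. It remains to define plans, observers and Compress.

**Plans.** A *profile* is a sequence $\mu_1,\dots,\mu_i$ of powers of two in $[1,R]$. It describes a label that recurs in $\mu_q$ children of a node of height $q$. Put
$$W_q=\mu_1\cdots\mu_q,\qquad u_q=R^q/W_q.$$
Level $q$ is *heavy* if $\mu_q\ge8L$, and then its *gain* is $g_q=\mu_q/(8L)$. Otherwise it is *light*, and $g_q=1$. A *plan* of height $i$ is a profile together with a base height $p<i$ such that:

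- (P1) $W_p\ge2w$, and level $p+1$ is heavy;
- (P2) at most $G$ consecutive levels among $p+1,\dots,i$ are light;
- (P3) $g_{p+1}\cdots g_i\ge100Lu_p/b$.

**Observers.** An observer watches the subtree of the node that started it, using its own coins. It draws an $(L+1)$-wise independent hash $\phi$ from labels to strings of $\lceil h\log_2R\rceil$ bits. It gives the top node the empty *tag*. For $q>p$, each child of a node of height $q$ receives its parent's tag followed by $\log_2g_q$ fresh random bits.

At a node of height $p$, the observer uses sample-and-hold (Estan & Varghese, 2002). It marks each query independently with probability $2L/W_p$. At a marked query labelled $j$, it opens a test of $j$ provided that:

- the node's tag is a prefix of $\phi(j)$;
- it has not yet opened a test of $j$ in this node; and
- it has opened fewer than $b$ tests in this node.

Its output at the node is the list of labels it dismissed. At a node of height $q>p$, its output is Compress of the children's outputs if $q$ is heavy, and their union if $q$ is light.

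**Compression.** The arguments $Y_1,\dots,Y_r$ come from the first $r$ children of a node. They are either reports or the outputs of one observer. Say child $t$ starts in state $s_{t-1}$ with dismissed set $C_t$ and ends in state $s_t$.

Let $p_t^M(j)$ be the probability in $M$ that $j\in Y_t$, conditional on $C_t,s_{t-1},s_t$. For an observer, we also condition on its plan, its hash and the node's tag. The value is zero if the conditioning event is impossible in $M$. These probabilities refer to the *uninterrupted* epoch, in which every completed test counts as a dismissal. They are well defined by induction on height. Put
$$Z^M=\Big\{j:\sum_{t\le r}p^M_t(j)\ge L\Big\}.$$
Compress returns $Z^M$ for the first $M\in\mathcal M$ satisfying
$$\{j: j\text{ lies in at least }3L\text{ of }Y_1,\dots,Y_r\}\ \subseteq\ Z^M\ \subseteq\ Y_1\cup\dots\cup Y_r.\tag{1}$$
If no $M$ qualifies, it *fails* and returns $\emptyset$.

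Each node keeps a *log* of its boundary states $s_0,s_1,\dots$ and of the models (or failures) selected in Line 4. Given $\bar P$, the logs along the path from the root determine all the sets $C_t$ on that path. An observer stores an output of Compress by its *name*. The name consists of $M$, a copy of those logs, and the plan, hash and tag. Unions are stored as lists.

### 2.4. Analysis: The Upper Bound

**Theorem 1** *There is an absolute integer constant $c$ such that the following holds for all fixed $K,G$ and all sufficiently large $R$. Suppose $\mathcal M$ has an $(\alpha,\beta)$-complete panel of $k\le R^K$ meteorologists, and each of*
$$\ln|\mathcal M|,\quad\ln(|S||A|),\quad1/\alpha,\quad1/\epsilon,\quad1/\delta,\quad1/(1-\gamma)$$
*is at most $R^3$. Then the algorithm uses at most $R^{G+c}$ bits and has sample complexity at most $R^{\psi(K+2,G)+c}$.*

Since $e^{-L}$ is smaller than every fixed power of $1/R$, we may take union bounds over polynomially many events of probability $O(e^{-L})$. The next three lemmas concern an uninterrupted epoch. A real epoch is an initial segment of one.

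**Lemma 1** *Each call of Compress fails with probability at most $2ke^{-L}$.*

*Proof:* We show that $M^*$ satisfies (1). Fix $j$, and write $I_t=\mathbf 1[j\in Y_t]$ and $p_t=p^{M^*}_t(j)$. By the Markov property, $I_t$ has mean $p_t$ given $s_t$ and the whole history before child $t$. Hence both
$$\prod_{t\le r}(1-I_t)e^{p_t}\qquad\text{and}\qquad\prod_{t\le r}e^{I_t-(e-1)p_t}$$
have expectation at most 1, where a product is set to zero if some child never ends.

If $j\in Z^{M^*}$ lies in no $Y_t$, the first product is at least $e^L$. If $j\notin Z^{M^*}$ lies in $3L$ of them, the second is at least $e^L$. Apply Markov's inequality and sum over $j$. □

Fix a label $j$ and a profile. A leaf is *good* if its query is labelled $j$. A node of height $q$ is *good* if at least $\mu_q$ of its children are good. Such a node contains at least $W_q$ queries labelled $j$.

**Lemma 2** *With probability $1-R^{-\omega(1)}$, no call of Compress fails, and every completed node that is good for a label $j$ and the profile of one of its plans has $j$ in its report.*

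*Proof:* By Lemma 1 we may discard the event that Compress ever fails. Fix the node, the plan and $j$. The observer does not influence anything inside its node. We may therefore condition on all that happens there and use only the observer's coins.

Call a good node *aimed* if its tag is a prefix of $\phi(j)$. The top node is aimed. At a light level, an aimed node has an aimed child. At a heavy level $q$, its good children are aimed independently with probability $1/g_q$. The expected number is at least $8L$, so at least $3L$ are aimed, except with probability $e^{-L}$. By (1), it now suffices to show that every aimed node of height $p$ outputs $j$.

For each good node of height $p$, we exclude three events.

1. None of its first $W_p/2$ queries labelled $j$ is marked. This has probability at most $e^{-L}$.
2. More than $12Lu_p$ queries are marked. The mean is $2Lu_p\ge 2L$, so this has probability at most $e^{-L}$.
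3. At most $12Lu_p$ queries are marked, but at least $b$ marked labels other than $j$ agree with $\phi(j)$ in the first $\log_2(g_{p+1}\cdots g_i)$ hash bits. By (P3) and $(L+1)$-wise independence, the expected number of $L$-sets of such labels is at most $(0.12b)^L/L!$. Dividing by $\binom bL\ge(b/L)^L$ bounds the probability by $(0.12e)^L\le e^{-L}$.

Outside these events, an aimed node opens a test of $j$ while at least $W_p/2\ge w$ queries labelled $j$ remain. The test is therefore completed. □

**Lemma 3** *On the event of Lemma 2, Run$(h,\emptyset)$ never returns.*

*Proof:* Suppose it returns. Some label $j$ then occurs at least $R^h/k$ times.

We choose a profile for $j$ from the bottom up. Suppose there are $N$ good nodes of height $q-1$. Let $N_\mu$ count the nodes of height $q$ with at least $\mu$ good children. Since $\sum_{\mu\le R}N_\mu=N$, some $\mu$ has $\mu N_\mu\ge N/(1+\ln R)$. Let $\mu_q$ be this value rounded down to a power of two. The root is good for the resulting profile, and
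$$1\le u_1\le\dots\le u_h\le k(2+2\ln R)^h\le R^{K+1}/(100L).\tag{2}$$

We claim that *if $\mu_1,\dots,\mu_{q-1}$ and some base form a plan, then level $q$ is light*. Indeed, take a good node of height $q$. Each of its good children reports $j$. After $3L$ such reports, Line 4 dismisses $j$ for the rest of the node, so no later child is good. Thus $\mu_q\le3L$.

Let $p_0$ be the least height with $W_{p_0}\ge2w$, or $h$ if there is none. Then $W_{p_0}\le2wR$. Divide the heavy levels above $p_0$ into *clusters*, cutting wherever more than $G$ light levels intervene.

Consider a cluster with first level $p+1$ and last level $q$. If $q>p+1$, then (P1) and (P2) hold at height $q-1$ with base $p$. Level $q$ is heavy, so by the claim (P3) fails there. Since $g_q\le R$, in all cases the product of the cluster's gains is at most
$$R\max\{1,\,100Lu_p/b\}.$$

At least $G+1$ light levels separate the bases of consecutive clusters. They multiply $u$ by at least $(R/8L)^{G+1}\ge b$. By (2), the base $p$ of the $t$-th cluster from the top satisfies
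$$100Lu_p\le R^{K+1-(t-1)G}.$$
That cluster's gain is therefore at most $\max\{R,R^{K+2-tG}\}$. If another cluster lies below it, the same inequality for $t+1$ gives $K+1-tG>0$. So all the gains above $p_0$ multiply to at most $R^{1+\psi(K+2,G)-(K+2)}$.

Finally, $\mu_q\le8Lg_q$ at every level, and $2wR(8L)^h\le R^8$. Hence
$$R^h=u_hW_h\le R^{K+1}\cdot R^8\cdot R^{1+\psi(K+2,G)-(K+2)}=R^{h-1},$$
a contradiction. □

*Proof of Theorem 1:* The proof has three steps.

*Tests and epochs.* The quantity used to delete models lies in $[-1,1]$ and has average zero over $\mathcal V$. So at most a fraction $1/(1+\alpha/4)$ of $\mathcal V$ survives an epoch. There are thus at most $1+5\alpha^{-1}\ln|\mathcal M|\le R^7$ epochs, and at most $R^{h+7}$ queries before the agent gives up.

By the Azuma–Hoeffding inequality, a test's average score is within $\alpha/4$ of the average of its conditional means, except with probability $2e^{-L}$. When this holds for all tests, $M^*$ is never deleted and no meteorologist correct for $M^*$ is dismissed. By (1), no such meteorologist enters any set $C$. Together with Lemma 3, this shows that with probability at least $1-\delta/2$ the agent never gives up and all predictions at known pairs are $\beta$-accurate.

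*Bad steps.* We use the standard KWIK-$R_{\max}$ argument (Li, 2009). Suppose the predictions at known pairs are accurate at time $t$. Replacing them by the true transitions changes any policy's value in the planning MDP by at most $\beta/(1-\gamma)^2=\epsilon/4$. After this replacement the optimal value is at least $V^*$.

The agent follows $\pi_C$ until the time $\tau_t\ge t$ of its next query. Its value is therefore at least
$$V^*(s_t)-\frac\epsilon2-\frac{\mathbb E_t[\gamma^{\tau_t-t}]}{1-\gamma}.$$
A bad step thus has $\mathbb E_t[\gamma^{\tau_t-t}]>\epsilon(1-\gamma)/2$. Setting $\tau_t=\infty$ when no further query occurs, we always have $\sum_t\gamma^{\tau_t-t}\le R^{h+7}/(1-\gamma)$. By Markov's inequality, with probability at least $1-\delta/2$ there are at most
$$\frac{4R^{h+7}}{\delta\epsilon(1-\gamma)^2}\le R^{h+20}$$
such steps.

*Memory.* At any time, $(\log R)^{O(h)}$ observers are active, each at no more than $h+1$ nodes. At each node an observer holds either at most $b$ tests or the outputs of at most $R$ children. By (P1) and (P2), each output is a list of at most $b$ labels or names. Each active node also holds at most $R$ reports, each consisting of $(\log R)^{O(h)}$ outputs. A test, a log, a name, and the record of $\mathcal V$ each take $R^{O(1)}$ bits, with absolute exponents. The total is $bR^{O(1)}$. □

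**Corollary 1** *Fix $\sigma\in(0,1)$. Suppose $|\mathcal M|\le k$, and that $\ln(|S||A|)$, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$ are $k^{o(1)}$. Then some $\lceil k^\sigma\rceil$-bit agent has sample complexity $k^{\psi(1,\sigma)+o(1)}$.*

*Proof:* Use one meteorologist per model, with $\alpha=\beta/2$, $R=\lceil k^{1/K}\rceil$ and $G=\lfloor\sigma K\rfloor-c-1$. The function $\psi$ is continuous and homogeneous of degree one. Hence $(\psi(K+2,G)+c)/K\to\psi(1,\sigma)$ as $K\to\infty$. □

### 2.5. Analysis: The Lower Bound

**Theorem 2** *Fix $\sigma\in(0,1)$. Let $\epsilon=1/8$, $\delta=1/4$ and $\gamma=1-1/\ln^2k$. There are classes of at most $k$ MDPs, with two actions and $O(\log^2k)$-bit states, on which every $\lceil k^\sigma\rceil$-bit agent has sample complexity at least $k^{\psi(1,\sigma)-o(1)}$.*

The hard environments present nested random pools of candidates. If a candidate is true, her first opportunity is withheld for a long time. A forgetful agent cannot notice her absence, so it cannot distinguish her first appearance from another candidate's repeated one.

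A *thinning* of a finite set $J$, with parameters $(\rho,\kappa,\Delta)$, consists of a distribution $\mathcal D$ on draws $\omega$, sets $X(\omega)\subseteq J$, and functions $f_j(\omega)$. For every $j\in J$ we require:

- (T1) $\Pr(j\in X)=\rho$;
- (T2) $\mathbb Ef_j=0$ and $-1\le f_j\le\kappa$, with $f_j=-1$ whenever $j\in X$;
- (T3) $\sum_{j'}|\mathbb Ef_jf_{j'}|\le\Delta\kappa$.

The distribution $\mathcal D^{-j}=(1+f_j)\mathcal D$ always omits $j$. Let $\mathcal D^{+j}$ be $\mathcal D$ conditioned on $j\in X$.

The next lemma says that omission is hard to notice. Its proof truncates the evidence held by the memory, an idea going back to Raz (2016). We truncate at all dyadic time scales to obtain the sharp dependence on $|U|$. Multiple time scales are also used in a recent preprint on parity learning (arXiv:2612.42478).

**Lemma 4** *A randomized machine with at most $2^m$ states, $m\ge1$, reads $R$ independent draws. Its transitions may depend on time, and its initial distribution is fixed. Let $Q_0$ and $Q_j$ be the laws of its final state under $\mathcal D$ and $\mathcal D^{-j}$. For $\theta\in(0,1/2]$, put*
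$$I=\lfloor\log_2R\rfloor+1,\qquad m^*=16I^3\,(m+\ln(R/\theta))/\theta^3.$$
*If $U\subseteq J$ is nonempty, $\kappa m^*\le1$ and $R\Delta\kappa m^*\le|U|$, then*
$$\frac1{|U|}\sum_{j\in U}\mathrm{TV}(Q_0,Q_j)\le3\theta.$$

*Proof:* Put $\tau=\theta/I$ and $\lambda=2(m+\ln(R/\theta))/\tau$. Then $2\kappa\lambda\le1$. Let $2^{\nu(r)}$ be the largest power of two dividing $r$, with $\nu(0)=I$. Set
$$B_r=1+(I-\nu(r))\tau\in[1,1+\theta].$$
Let $v_r$ be the state after $r$ draws. With all expectations taken under $\mathcal D$, define $\Lambda_0\equiv1$ and
$$\tilde\Lambda_r(v,j)=\mathbb E\big[\Lambda_{r-1}(v_{r-1},j)(1+f_j(\omega_r))\mid v_r=v\big],\qquad\Lambda_r=\min\{\tilde\Lambda_r,B_r\}.$$
By induction, the probability of $v_r=v$ under $\mathcal D^{-j}$ is at least $\Lambda_r(v,j)\Pr(v_r=v)$. Also $\mathbb E\tilde\Lambda_r=\mathbb E\Lambda_{r-1}$. Therefore
$$\mathrm{TV}(Q_0,Q_j)\le\mathbb E[1+\theta-\Lambda_R(v_R,j)]=\theta+\sum_{r=1}^R\mathbb E\big[(\tilde\Lambda_r-\Lambda_r)(v_r,j)\big].\tag{3}$$

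Fix $r$, and let $r'=r-2^{\nu(r)}$, so that $B_{r'}\le B_r-\tau$. Put $\zeta_r=8\lambda\Delta\kappa2^{\nu(r)}/\tau$. Fix any $T\subseteq U$ of size $\lfloor\zeta_r\rfloor+1$. Given $v_{t-1}$, the increment
$$\frac1{|T|}\sum_{j\in T}\Lambda_{t-1}(v_{t-1},j)f_j(\omega_t)$$
has mean zero, is at most $2\kappa$, and has variance at most $4\Delta\kappa/|T|$. Conditional averaging and truncation can only decrease the exponential moment with parameter $\lambda$. Using $e^y\le1+y+y^2$ for $y\le1$ at steps $r'+1,\dots,r$, we get
$$\mathbb E\exp\Big(\frac\lambda{|T|}\sum_{j\in T}\tilde\Lambda_r(v_r,j)\Big)\le\exp\Big(\lambda B_{r'}+\frac{4\lambda^2\Delta\kappa2^{\nu(r)}}{|T|}\Big)\le e^{\lambda B_r-\lambda\tau/2}.$$

Suppose a state $v$ has more than $\zeta_r$ indices $j\in U$ with $\tilde\Lambda_r(v,j)>B_r$. Choosing $T$ among them gives
$$\Pr(v_r=v)\le e^{-\lambda\tau/2}=e^{-m}\theta/R.$$
All such states together have probability at most $\theta/R$.

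We always have $\tilde\Lambda_r-\Lambda_r\le(1+\theta)(1+\kappa)-1\le1$. So the $r$-th term of (3), averaged over $j\in U$, is at most $\theta/R+\zeta_r/|U|$. Finally, $\sum_{r\le R}2^{\nu(r)}\le IR$ gives $\sum_r\zeta_r\le\theta R\Delta\kappa m^*\le\theta|U|$. □

**Tree environments.** Let $z$ be a scale parameter, and put
$$\gamma=1-1/\ln^2z,\qquad H=\lfloor(\ln^2z)/5\rfloor,\qquad\Gamma=\lceil5\ln^2z\rceil.$$
Take thinnings $\mathcal D_1,\dots,\mathcal D_\ell$ of $J$, with parameters $(\rho_i,\kappa_i,\Delta_i)$. Take positive integers $q_1,\dots,q_\ell$ with product $q$.

Form a tree of depth $\ell$ in which each node of depth $i-1$ has $q_i\lceil\ln(20\ell)\rceil$ children. Every non-root node carries a draw. Its *pool* is the intersection of the sets $X$ along its path from the root. The root's pool is $J$. The class consists of $M_0$ and one model $M_j$ for each $j\in J$.

- In $M_0$, the draws at depth $i$ are independent with law $\mathcal D_i$.
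- In $M_j$, the same holds unless the parent's pool contains $j$. In that case the law is $(1-1/q_i)\mathcal D_i^{-j}+(1/q_i)\mathcal D_i^{+j}$.

The state has an exogenous part, a lock and a win bit. The exogenous part traverses the tree depth-first on a fixed schedule of $z^{O(1)}$ steps, and then freezes. It is a fixed function of the time and of the draws on the current path, and it reveals each node's draw before proceeding. Just before a node is entered, and just after it is left, it depends only on the time and the draws of that node's proper ancestors. At each leaf it *dwells* for at least $(q+20)\Gamma$ steps.

The actions are *safe* and *risky*. The lock counts consecutive risky actions up to $H$, and is *open* when the count is $H$. The lock and the win bit start at 0. The next win bit is 1 exactly when the model is some $M_j$, the lock is open, and the environment is dwelling at a leaf whose pool contains $j$. The reward is $1/4$ for the safe action, plus $3/4$ times the win bit. The lock prevents the agent from exploring for free by taking the risky action with small probability.

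**Lemma 5** *Fix $\ell$ and $\eta>0$, and let $z$ be sufficiently large. Let $m,|J|,q$ be $z^{O(1)}$, with $m\ge z^\eta$. Put $\bar U_i=|J|\rho_1\cdots\rho_i$. Suppose that for every $i$,*
$$\kappa_im\le z^{-\eta},\qquad q_i\Delta_i\kappa_im\le z^{-\eta}\,\bar U_{i-1}.\tag{4}$$
*Suppose also that in $M_0$ the size of a leaf's pool has variance at most $\bar U_\ell^2/100$. Then, for $\epsilon=1/8$ and $\delta=1/4$, every $m$-bit agent has sample complexity at least $q/\ln^2z$.*

*Proof:* Suppose the sample complexity is $F\le q$. Let $O_v$ be the event that the lock is open at some time during the dwell at leaf $v$.

In $M_j$, descend from the root by always taking the first child whose pool contains $j$. If this reaches a leaf, call the leaf *special*. Leaf $v$ is special with a probability $\pi_v\le1/q$ that does not depend on $j$. Moreover, $\sum_v\pi_v\ge0.95$.

*The lock rarely opens in $M_0$.* A step at which the risky action has conditional probability above $1/2$ is bad. So the probability that the schedule contains $H$ consecutive risky steps, none of them bad, is at most $z^{O(1)}2^{-H}=o(1)$. Each bad step belongs to at most $H$ windows of length $H$. Hence
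$$\sum_v\pi_v\Pr\nolimits_{M_0}(O_v)\le\tfrac14+o(1)+HF/q.\tag{5}$$

*It usually opens at the special leaf in $M_j$.* Divide that dwell into $q+20$ blocks of length $\Gamma$. From the start of a block, always playing risky earns at least
$$\frac34\cdot\frac{\gamma^{H+1}-\gamma^\Gamma}{1-\gamma}\ge\frac{0.55}{1-\gamma}.$$
If the lock stays closed during the block, the return is at most $0.26/(1-\gamma)$. So if the block's first step is not bad, the lock is open during the block with conditional probability at least $1/4$.

When at most $F$ steps are bad, there are at least 20 such blocks. Thus
$$\Pr\nolimits_{M_j}(\text{some }v\text{ is special and }O_v\text{ holds})\ge0.95-\tfrac14-(3/4)^{20}\ge0.69.\tag{6}$$

*The agent cannot tell the two cases apart.* Fix a leaf $v$ with path $v_1,\dots,v_\ell$. For $0\le i\le\ell$, define experiment $i$ as follows.

- Choose $j$ uniformly from $J$, and draw each $v_{i'}$ from $\mathcal D_{i'}^{+j}$.
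- For $i'>i$, draw the earlier siblings of $v_{i'}$ from $\mathcal D_{i'}^{-j}$.
- Draw all other nodes as in $M_0$, and hold the win bit at 0.

In experiment 0, the probability of $O_v$ is the average over $j$ of $\Pr_{M_j}(O_v\mid v\text{ is special})$. This is because the win bit in $M_j$ stays 0 until the lock is open at the special leaf.

Experiment $\ell$ is $M_0$ reweighted by the size of $v$'s pool divided by $\bar U_\ell$. By the variance assumption, it is within total variation distance $0.05$ of $M_0$.

Now compare experiments $i-1$ and $i$, taking $\theta=1/(40\ell)$. Condition on the draws at $v_1,\dots,v_{i-1}$, and let $U$ be the pool they define. Then $j$ is uniform on $U$ and independent of everything that happens before the parent of $v_i$ enters its first child. The law of $U$ is size-biased, so $|U|\ge\theta\bar U_{i-1}$ except with probability $\theta$.

Between the earlier siblings of $v_i$, the agent's memory and the lock form a machine with at most $2^{2m}$ states. It reads one draw per sibling, and the draws below that sibling serve as its private coins. By (4), Lemma 4 applies. After these siblings, both experiments continue by the same rule, which depends only on $j$, the conditioned draws and the machine's state. So the two probabilities of $O_v$ differ by at most $4\theta$.

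Summing over $i$ and using (6), the left side of (5) is at least $0.69-0.1-0.05=0.54$. Hence $F\ge q/(4H)\ge q/\ln^2z$. □

*Proof of Theorem 2:* Take $z=k$ and $J=\mathbb F_2^d$, where $d=\lfloor\log_2(k-1)\rfloor$. Fix $\sigma'\in(\sigma,1)$, and put $\ell=\lfloor1/\sigma'\rfloor$.

A draw at depth $i$ is a system of $t_i$ uniformly random affine equations, and $X$ is its solution set. We take $t_i=\lfloor\sigma'd\rfloor$ for $i<\ell$, and choose $t_\ell$ so that $\sum_it_i=d-7$. Memberships are pairwise independent. Thus
$$f_j=\frac{\rho_i-\mathbf 1[j\in X]}{1-\rho_i}\tag{7}$$
defines a thinning with $\rho_i=2^{-t_i}$, $\kappa_i=\rho_i/(1-\rho_i)$ and $\Delta_i=1$. A leaf's pool has mean size 128 and variance at most 128.

Set
$$q_i=\lceil k^{1-(i-1)\sigma'}\rceil\quad(i<\ell),\qquad q_\ell=\lceil k^{(1-(\ell-1)\sigma')+(1-\ell\sigma')}\rceil.$$
Both $\kappa_im$ and $q_i\kappa_im/\bar U_{i-1}$ are $O(k^{\sigma-\sigma'})$, so (4) holds. The exogenous state stores the time and the current equations, which takes $O(\log^2k)$ bits. Lemma 5 gives the bound $k^{\psi(1,\sigma')}/\ln^2k$. Let $\sigma'$ decrease to $\sigma$. □

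## 3. Structure Learning in Factored-state MDPs

Let $\mathcal M_{n,D}$ be the class of MDPs on $n$ binary factors, with a given reward function, in which each action has a DBN of in-degree at most $D$. Both the parents and the probability tables are unknown. To make the class finite, we take table entries to be ratios of integers below $2^n$. We fix $D$ and let $n$ grow.

### 3.1. Forgetful Met-$R_{\max}$

Put $\alpha=\beta/(4n)$, and cover $[0,1]$ by $\lceil1/\alpha\rceil$ intervals of length $\alpha$. We use one meteorologist for each choice of a factor $i$, an action, a set of $D$ parents, an assignment to those parents, and an interval. When the action and assignment match, she asserts that $\Pr(s_i'=1)$ lies in her interval. Elsewhere she allows all distributions.

If no meteorologist correct for $M$ disputes $q$ at $x$, then each marginal of $q$ is within $2\alpha$ of the corresponding marginal in $M$. Two such models have product distributions within total variation distance $4n\alpha=\beta$. The panel is therefore $(\alpha,\beta)$-complete. Forgetful Met-$R_{\max}$ is the algorithm of Section 2.3 run on this panel.

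### 3.2. Analysis

**Theorem 3** *There is an absolute constant $c_0$ such that the following holds for fixed integers $D$ and $\sigma$ with $c_0\le\sigma\le D-3$.*

*(a) If $|A|$, $1/\epsilon$, $1/\delta$ and $1/(1-\gamma)$ are $n^{o(1)}$, then Forgetful Met-$R_{\max}$ learns $\mathcal M_{n,D}$ with $n^\sigma$ bits and sample complexity at most*
$$n^{\psi(D+5,\ \sigma-c)+c}.$$

*(b) Let $\epsilon=1/8$, $\delta=1/4$ and $\gamma=1-1/\ln^2n$. With two actions and a reward that depends only on the action and one factor, every $n^\sigma$-bit agent has sample complexity at least*
$$n^{\max\{2D-\sigma-4,\ (D-5)^2/(64\sigma)\}-o(1)}.$$

*Consequently the optimal exponent is $\Theta(D^2/\sigma)$, and it equals $2D-\sigma\pm O(1)$ when $\sigma\ge D/2$. The implied constants are absolute.*

*Proof:* For (a), the panel has at most $n^{D+3}$ members, and $\ln|\mathcal M_{n,D}|\le n^3$ for large $n$. Take $c_0\ge2c$, and apply Theorem 1 with $R=n$, $K=D+3$ and $G=\sigma-c$.

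The final assertions follow from (a), (b) and the inequality $\psi(K,G)\le K+K^2/(2G)$. When $\sigma\ge D/2$, the terms of $\psi(D+5,\sigma-c)$ after the first two sum to $O(1)$.

For (b), we first embed a family of tree environments in DBNs, and then choose two thinnings.

*The embedding.* Take $z=n$ and $J=\{1,\dots,N\}^d$, where $N=\lfloor n/(3\ell d)\rfloor$. A draw is a $d\times N$ array $\omega$ of independent Bernoulli$(p)$ bits. Write
$$\omega[j]=(\omega_{1,j_1},\dots,\omega_{d,j_d}),\qquad X=\{j:\omega[j]=(1,\dots,1)\},$$
so that $\rho=p^d$. Each $f_j$ will depend only on $\omega[j]$. Thus $M_j$ changes the joint law of only $d$ bits in an array.

For each depth $i$, we use $dN$ factors for the draw. Another $dN$ factors hold the entrywise AND of the draws at depths $1,\dots,i$, and each of these has at most two parents.

The schedule is run by a fixed Turing machine with $O_D(\log n)$ tape cells, whose parameters are part of the start state. Each bit of its configuration depends on an absolutely bounded number of bits, which we take to be at most $c_0$. Changes of designated cells produce one-step signals to draw a row or erase an array. One further cell indicates dwelling. After each signal, the machine waits for the AND factors to settle. An array is erased when its node is left.

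Rows are drawn one at a time. In $M_j$, the bit $\omega_{e,j_e}$ is drawn from its conditional law given the earlier bits of $\omega[j]$. Its parents are:

- itself and the two signals;
- at most $d-1$ earlier bits of $\omega[j]$;
- the $d$ AND factors that say whether the parent's pool contains $j$, which are not needed at depth 1.

The lock is a unary counter on $H$ factors, and the win bit has $d+2$ parents. The construction thus fits in $n$ factors. It has in-degree at most $D$ provided $2d+2\le D$, or provided $d+2\le D$ when $\ell=1$. In both choices below, table entries are ratios of $O_D(\log n)$-bit integers.

*One level.* Take $\ell=1$, $d=D-2$ and $p=200d/N$, with $f_j$ as in (7). Then $\kappa=\Theta(n^{-d})$. Memberships are nonnegatively correlated, and
$$\sum_{j'}\Pr(j,j'\in X)=\rho\,(1+(N-1)p)^d=O_D(\rho),$$
so $\Delta=O_D(1)$. The variance of $|X|$, divided by its squared mean, is at most $(1+1/(200d))^d-1<1/100$. Condition (4) holds with $q_1=\lceil n^{2d-\sigma-2\eta}\rceil$ for every small $\eta>0$. Lemma 5 gives the exponent $2D-\sigma-4$.

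*Many levels.* For denser arrays, the functions (7) are too correlated. We replace them by functions that preserve all low-order marginals. Put $t=\lfloor(D-2)/4\rfloor$ and $d=2t$.

Every multilinear polynomial $g$ on $\{0,1\}^d$ of degree at most $t$ satisfies
$$g(1,\dots,1)=\sum_{|y|\le t}c_y\,g(y),\qquad c_y=\sum_{y'\ge y,\ |y'|\le t}(-1)^{|y'|-|y|},$$
by Möbius inversion. Here $|c_y|\le2^d$. Let $f_j=f(\omega[j])$, where
$$f(1,\dots,1)=-1,\qquad f(y)=\frac{p^d\,c_y}{p^{|y|}(1-p)^{d-|y|}}\quad\text{for }|y|\le t,$$
and $f=0$ elsewhere. Then $\mathbb E[fg]=0$ for every such $g$, including constants.

For $p\le1/2$, we have $|f(y)|\le\kappa:=4^dp^t$ whenever $y\ne(1,\dots,1)$. So (T2) holds once $\kappa\le1$. It also gives $\mathbb Ef^2\le\kappa$, since $\mathbb E[(1+f)(\kappa-f)]\ge0$.

If $j$ and $j'$ agree in at most $t$ coordinates, then $\mathbb E[f_{j'}\mid\omega[j]]$ has degree at most $t$, so $\mathbb Ef_jf_{j'}=0$. At most $2^dN^{t-1}$ indices agree with $j$ in more coordinates. Hence (T3) holds with $\Delta=2^dN^{t-1}$.

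We may assume $\sigma<t/2$, since otherwise the one-level bound is larger. Fix $\sigma'\in(\sigma,t/2)$, and set
$$p=1/\lceil n^{\sigma'/t}\rceil,\qquad\ell=\lceil t/(2\sigma')\rceil,\qquad q_i=\lceil n^{t-2\sigma'(i-1)}\rceil.$$
Then $\kappa=\Theta(n^{-\sigma'})$ and $\bar U_{i-1}=\Theta(n^{2t-2\sigma'(i-1)})$, so (4) holds.

Since $\ell\sigma'<t$, we have $Np^\ell\to\infty$. The relative variance of a leaf's pool size is at most $(1+1/(Np^\ell))^d-1=o(1)$. Lemma 5 now gives the exponent $\psi(t,2\sigma')\ge t^2/(4\sigma')$. Finally, $t\ge(D-5)/4$, and $\sigma'$ may be taken arbitrarily close to $\sigma$. □

## 4. Conclusions

We determined the exponent of the trade-off between memory and exploration for $k$ candidate MDPs, at every memory size $k^\sigma$ with $0<\sigma<1$. Each term of the product $k\lceil k/m\rceil\lceil k/m^2\rceil\cdots$ after the first corresponds to a time scale at which the environment can make the agent repeat its work.

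For structure learning, the large table kept by Met-$R_{\max}$ is necessary, up to a fixed power of $n$, for any agent with its sample complexity. Down to $n^{D/2}$ bits, the product of memory and optimal sample complexity remains $n^{2D\pm O(1)}$. Below that size, the optimal exponent grows as $D^2/\sigma$.

Two questions remain open. One is the leading constant of the DBN exponent when $\sigma<D/2$. The other is whether the upper bound can be attained when scratch space is counted along with retained memory. The lower bounds hold however much computation the agent is allowed.
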